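# When does mis-specified EM find the projection? Order structure and global convergence for under-fitted Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture model that is too small for the data can at best recover the Kullback–Leibler (KL) projection of the truth. We determine when EM recovers it for univariate Gaussian location mixtures with learned weights. The number $k$ of fitted components is arbitrary, and no separation is assumed. The truth may have more components than the fit, a larger component variance, or both.

We show that the fixed points of population EM correspond to those of an order-preserving map. They form a finite lattice, whose least and greatest elements are obtained by monotone iteration. EM reaches a projection from every initialization with distinct means if and only if these two elements coincide.

For Gaussian data with $v>1$ times the fitted variance, the map is a global contraction with constant exactly $1-1/v$, for every $k$. The projection is then unique, population EM converges to it globally at a geometric rate, and sample EM attains accuracy $1/\sqrt n$.

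## 1 Introduction

Finite mixtures are usually fitted by the expectation maximization (EM) algorithm [7]. For correctly specified models, EM has local guarantees [1], and it has global guarantees for two balanced components [6, 19]. With three components and fixed weights, it can be trapped at poor local maxima [9]. Enlarging the model can remove such traps [20]. In particular, Balanov and Bendory [2] recently proved global convergence on the line when the weights are learned and the fitted class contains the truth.

In applications, the fitted class rarely contains the truth, and the target is the KL projection [18]. Dwivedi, Ho, Khamaru, Wainwright and Jordan [8] asked under what conditions EM converges to this projection. They studied symmetric two-component fits with one unknown parameter. They proved local convergence at high signal-to-noise ratio for two three-component truths, and global convergence in one model with mis-specified weights and variance.

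Later work describes local optima of well-separated fixed-weight fits [4] and the bias caused by a wrong variance [14]. For an under-fitted finite mixture, the results of [2] show that EM converges to one of finitely many stationary mixtures. These works do not decide when the limit of a general under-fitted model is the projection. We address that question in two settings.

- *Under-specified number of components.* The truth is any location mixture with bounded means and with component variance at least the fitted one. We show that EM never loses a component and that its fixed points form a lattice. This gives a necessary and sufficient condition for global convergence to the projection.
- *Mis-specified variance.* The data are Gaussian and more dispersed than the fitted components. Equivalently, a normal random effect is approximated by $k$ latent classes. We verify the condition for every $k$ and every variance ratio.

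| True model | Fixed points with $k$ distinct means | Population EM |
|---|---|---|
| Bounded means, variance ratio $v\ge1$ | A finite lattice with extremes $\theta^-\le\theta^+$ | Always reaches a projection iff $\theta^-=\theta^+$ |
| Gaussian, $v>1$ | Exactly one, for every $k$ | Global geometric convergence |
| Sufficiently close means, $v>1$ | Exactly one | Global geometric convergence |

Table 1. Main results. The fit has $k$ components, with learned means and weights.

Several ingredients come from earlier work. The gradient function is due to Lindsay [12]. Lemma 2 adapts the zero count of [2] to mixtures that need not be stationary. Combining monotonicity with translations is a familiar route to uniqueness for scalar quantizers [11, 16]; see also [5]. Total positivity was used for uniqueness of optimal monosplines in [3], and our lattice argument follows Tarski [15]. The new ingredient is the map of Theorem 1, which makes the mixture likelihood accessible to these methods.

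Section 2 describes the model. Sections 3 and 4 treat the two settings, Section 5 gives examples of non-uniqueness, and Section 6 discusses open questions. All proofs are in the appendix.

**Notation.** We write $\phi_v$ for the density of $\mathcal N(0,v)$, and $\phi=\phi_1$. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. Zeros of functions are real and are counted with multiplicity. The positive constants $c,C$ may change from line to line.

## 2 Problem set-up

Rescale so that the fitted components have unit variance. The data $X$ have density

$$p_*(x)=\int\phi_v(x-u)\,G_0(du),\qquad v\ge1, \tag{1}$$

where $G_0$ is a compactly supported probability measure. Thus $p_*=\phi*G_*$ with $G_*=G_0*\mathcal N(0,v-1)$. We assume that $G_*$ has more than $k$ support points, which is automatic when $v>1$. Put $\kappa=1-1/v$.

Let $\mathcal W=\{\theta\in\mathbb R^k:\theta_1<\dots<\theta_k\}$ and $\Xi_k=(0,\infty)^k\times\mathcal W$. We identify $(\pi,\theta)\in\Xi_k$ with the measure $G=\sum_j\pi_j\delta_{\theta_j}$, and define

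$$p_G(x)=\sum_{j=1}^k\pi_j\phi(x-\theta_j),\qquad F(G)=\int\Big(p_*\log\frac{p_*}{p_G}-p_*+p_G\Big)dx. \tag{2}$$

It is convenient to leave the total mass free. If $G$ has mass one, then $F(cG)=\mathrm{KL}(p_*,p_G)+c-1-\log c$. The minimizers of $F$ over measures with at most $k$ atoms therefore have mass one. They are the *KL projections*.

### 2.1 EM algorithm for $k$-component location mixtures

Let $w_j(x)=\pi_j\phi(x-\theta_j)/p_G(x)$. The population EM operator $M$ is given by

$$\pi_j^{\rm new}=\mathbb E[w_j(X)],\qquad \theta_j^{\rm new}=\frac{\mathbb E[Xw_j(X)]}{\mathbb E[w_j(X)]}. \tag{3}$$

The sample operator $M_n$ replaces the expectations by averages over $n$ independent observations.

Define the gradient function

$$R_G(u)=\int\phi(x-u)\Big(\frac{p_*(x)}{p_G(x)}-1\Big)dx. \tag{4}$$

Then $\partial_{\pi_j}F=-R_G(\theta_j)$ and $\partial_{\theta_j}F=-\pi_jR_G'(\theta_j)$. The update (3) becomes

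$$\pi_j^{\rm new}=\pi_j\big(1+R_G(\theta_j)\big),\qquad \theta_j^{\rm new}=T_G(\theta_j),\qquad T_G(u):=u+\frac{R_G'(u)}{1+R_G(u)}. \tag{5}$$

The function $T_G$ is the derivative of the strictly convex function $u\mapsto\log\int e^{ux}\phi\,p_*/p_G\,dx$. It is therefore strictly increasing, and $M$ maps $\Xi_k$ into itself. A point $G\in\Xi_k$ is fixed by $M$ exactly when $R_G(\theta_j)=R_G'(\theta_j)=0$ for all $j$.

## 3 Guarantees for an under-specified number of components

### 3.1 Bias of the fixed points

We begin with restrictions on the bias that hold at every signal-to-noise ratio.

**Proposition 1.** *Let $G\in\Xi_k$ be a fixed point of $M$. Each of the $k+1$ open intervals determined by its atoms has positive $G_*$-mass. Moreover, $G$ and $G_*$ have the same mean, and*

$$\operatorname{Var}(G_*)-\operatorname{Var}(G)=\sum_j\pi_jR_G''(\theta_j)>0.$$

In particular, when $G_*$ has $k+1$ atoms, the fitted means strictly interlace the true ones.

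### 3.2 An order-preserving map

The means play two roles in the fixed-point equations: they are the atoms of $G$, and they are the double zeros of $R_G$. We separate these roles by prescribing the zeros and solving for the atoms.

**Theorem 1.** *Consider the model (1).*

*(a) For every $\zeta\in\mathcal W$, there is exactly one $G_\zeta\in\Xi_k$ such that*

$$R_{G_\zeta}(\zeta_i)=R'_{G_\zeta}(\zeta_i)=0,\qquad i=1,\dots,k. \tag{6}$$

*Let $\Phi(\zeta)\in\mathcal W$ be its vector of atoms. The map $\Phi$ is real analytic, and every minor of its Jacobian is positive. In particular, $\zeta\le\zeta'$ implies $\Phi(\zeta)\le\Phi(\zeta')$.*

*(b) The map $\theta\mapsto G_\theta$ is a bijection from the fixed points of $\Phi$ to those of $M$ in $\Xi_k$. The fixed points of $\Phi$ form a finite nonempty lattice under the coordinatewise order. No two have the same first coordinate.*

*(c) Let $\theta^-$ and $\theta^+$ be the least and greatest fixed points. For any $\zeta^0\in\mathcal W$ and all sufficiently large $s$,*

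$$\Phi^t(\zeta^0-s\mathbf 1)\uparrow\theta^-\quad\text{and}\quad\Phi^t(\zeta^0+s\mathbf 1)\downarrow\theta^+\qquad\text{as }t\to\infty.$$

*When $v=1$, it suffices to start to the left and to the right of the support of $G_0$, respectively.*

At every step, the two sequences enclose the means of all fixed points, including those of every projection. They also decide the global behavior of EM.

**Theorem 2.** *Under the model (1), population EM started anywhere in $\Xi_k$ converges to a fixed point in $\Xi_k$. The following statements are equivalent:*

1. *From every initialization in $\Xi_k$, population EM converges to a KL projection.*
2. *The operator $M$ has exactly one fixed point in $\Xi_k$.*
3. $\theta^-=\theta^+$.

The first assertion rules out merging means, vanishing weights and escape to infinity. The equivalence reduces a question about all initializations to the comparison of two monotone sequences.

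## 4 Global convergence for mis-specified variances

Suppose now that the data are $\mathcal N(\mu,v)$ with $v>1$. No finite $k$ is correct, and the projection has no known closed form for general $k$. Nevertheless, the Lipschitz constant of $\Phi$ can be computed exactly.

**Theorem 3.** *Let $X\sim\mathcal N(\mu,v)$ with $v>1$, and let $k\ge1$.*

*(a) For all $\zeta,\zeta'\in\mathcal W$,*

$$\|\Phi(\zeta)-\Phi(\zeta')\|_\infty\le\Big(1-\frac1v\Big)\|\zeta-\zeta'\|_\infty,$$

*with equality when $\zeta-\zeta'$ is a multiple of $\mathbf 1$.*

*(b) The KL projection $\bar G$ is unique and is the only fixed point of $M$ in $\Xi_k$. There is $\gamma<1$ such that $\|M^t(G^0)-\bar G\|\le C(G^0)\gamma^t$ for every $G^0\in\Xi_k$ and all $t$.*

*(c) Let $\mathcal I=\mathbb E[\nabla\log p_G(X)\,\nabla\log p_G(X)^\top]$, evaluated at $\bar G$. Then*

$$v^{-1}\mathcal I\preceq\nabla^2F(\bar G)\preceq\mathcal I.$$

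*(d) There is $\varepsilon(k,v)>0$ such that part (b) also holds for every model (1) in which $G_0$ is supported on an interval of length $\varepsilon(k,v)$.*

Here norms and gradients refer to the parameters $(\pi,\theta)$. By uniqueness, the projection of a Gaussian is symmetric about $\mu$. Part (c) says that the information identity fails by at most the variance ratio, however many components are fitted.

The population result carries over to the sample algorithm.

**Corollary 1.** *In the setting of Theorem 3(b) or (d), fix $G^0\in\Xi_k$. There are constants $c_1,C$ and $\gamma<1$, depending on $k$, $p_*$ and $G^0$, with the following property. If $\delta\in(0,1/2)$ and $n\ge c_1\log(1/\delta)$, then with probability at least $1-\delta$,*

$$\|M_n^t(G^0)-\bar G\|\le C\gamma^t+C\sqrt{\frac{\log(1/\delta)}n}\qquad\text{for all }t\ge0.$$

In higher dimensions, we can say exactly when the fixed point remains unique.

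**Corollary 2.** *Fit $k\ge2$ components with identity covariance to $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, where $\Sigma\succ0$. Let $r$ be the number of eigenvalues of $\Sigma$ that exceed one, counted with multiplicity. Up to relabeling, population EM has no fixed point with $k$ distinct atoms if $r=0$, exactly one if $r=1$, and at least two if $r\ge2$. When $r=1$, that fixed point is the KL projection.*

## 5 Examples of non-uniqueness

Both alternatives in Theorem 2 occur. The first example below is a three-component truth studied in [8].

**Proposition 2.** *Let $k=2$. In each of the following cases, no KL projection is symmetric about zero, so there are at least two projections.*

*(a) The truth is $\frac{1-\omega}2\mathcal N(-\theta^*,1)+\omega\mathcal N(0,1)+\frac{1-\omega}2\mathcal N(\theta^*,1)$, with $\omega\in(0,1)$ fixed and $\theta^*$ sufficiently large.*

*(b) The truth has the Laplace density $\frac\lambda2e^{-\lambda|x|}$, with $\lambda$ sufficiently small.*

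Example (b) lies outside the model (1). For $k$-means, log-concavity of the data density guarantees uniqueness [11, 16]. The example shows that this fails for the mixture likelihood, so log-concavity of the data alone does not explain Theorem 3.

## 6 Discussion

An under-fitted mixture likelihood may have many stationary points, but they are organized by a single order-preserving map. This yields an exact criterion for global convergence of EM, and the criterion holds for Gaussian data with any number of components.

The results have limitations. They require learned weights and $v\ge1$. The contraction constant of $\Phi$ is explicit, but the rate of EM itself is not. Evaluating $\Phi$ means solving the $2k$ equations (6), and we have not bounded the cost of doing so. Finally, we do not know whether the fixed point is unique whenever the *mixing* law $G_*$ is log-concave. Proposition 2 does not exclude this.

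## References

[1] S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45, 2017.

[2] A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

[3] D. Braess and N. Dyn. On the uniqueness of generalized monosplines of least $L_p$-norm. *Constructive Approximation*, 2, 1986.

[4] Y. Chen, D. Song, X. Xi, and Y. Zhang. Local minima structures in Gaussian mixture models. arXiv:2009.13040.

[5] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78, 1980.

[6] C. Daskalakis, C. Tzamos, and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.

[7] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39, 1977.

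[8] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, and M. I. Jordan. Theoretical guarantees for the EM algorithm when applied to mis-specified Gaussian mixture models. *NeurIPS*, 2018.

[9] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NeurIPS*, 2016.

[10] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[11] J. C. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Transactions on Information Theory*, 29, 1983.

[12] B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11, 1983.

[13] A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.

[14] V. Serov, A. Balanov, and T. Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448, 2026.

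[15] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5, 1955.

[16] A. V. Trushkin. Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. *IEEE Transactions on Information Theory*, 28, 1982.

[17] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] H. White. Maximum likelihood estimation of misspecified models. *Econometrica*, 50, 1982.

[19] J. Xu, D. Hsu, and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.

[20] M. Zhou, W. Xu, M. Fazel, and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

## A Supplementary material

Section A.1 proves the population results, Section A.2 the propositions, and Section A.3 the sample guarantee.

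### A.1 Proofs for population EM

#### A.1.1 Auxiliary lemmas

A signed measure has *at most $m$ sign changes* if the line can be partitioned into at most $m+1$ intervals, possibly single points, on each of which the measure has one sign. We use the classical Descartes–Laguerre rule [10].

**Lemma 1.** *Let $\nu\ne0$ have at most $m$ sign changes, and suppose that $\int e^{ux}|\nu|(dx)<\infty$ for all $u$. Then $u\mapsto\int e^{ux}\nu(dx)$ has at most $m$ zeros. For large $u$, its sign is that of $\nu$ on the last interval carrying mass.*

Since $\phi(x-u)=e^{-u^2/2}e^{ux}\phi(x)$, the same conclusions hold for $\phi*\nu$ whenever $\phi\,\nu$ has all exponential moments. This condition holds in every use below, because $\phi/p_G\le Ce^{C|x|}$ and $p_*$ has Gaussian tails.

**Lemma 2.** *Let $G\in\Xi_m$ with $m\le k$. Then $p_*-p_G$ and $R_G$ each have at most $2m$ zeros. Suppose that $R_G=R_G'=0$ at $m$ distinct points. Then $R_G''>0$ at those points and $R_G>0$ elsewhere. Moreover, $G_*$ charges each of the $m+1$ open intervals determined by the atoms of $G$.*

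*Proof.* Partition the line into the $m$ atoms and the $m+1$ open intervals. This shows that the nonzero measure $G_*-G$ has at most $2m$ sign changes. It has at most $2m-1$ if one of the open intervals is $G_*$-null. By Lemma 1, the same bounds apply to the zeros of $p_*-p_G$, and then to those of $R_G=\phi*[(p_*-p_G)/p_G]$.

Under the additional hypothesis, $R_G$ has $2m$ zeros. Hence every interval is charged, each zero is exactly double, and there are no other zeros. Thus $R_G$ does not change sign. Since $G_*-G$ is positive on the last interval, two applications of the sign statement in Lemma 1 show that $R_G\ge0$. ∎

**Lemma 3.** *A KL projection exists, and every KL projection is a fixed point of $M$ in $\Xi_k$.*

*Proof.* Let the weights range over the closed simplex. Allow means at infinity, where they contribute zero density. This parameter space is compact. Since $p_G\le1$, Fatou's lemma shows that $-\mathbb E\log p_G(X)$ is lower semicontinuous, so it has a minimizer. A minimizer has no mass at infinity, since removing that mass and renormalizing would lower the objective.

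If a minimizer has $m$ atoms, it is a critical point of $F$ on $\Xi_m$. By Lemma 2, $R_G>0$ away from its atoms. Adding mass at a new point $u$ changes $F$ at the rate $-R_G(u)<0$. Hence $m=k$. ∎

**Lemma 4.** *Let $(\zeta^n)$ be a bounded sequence in $\mathcal W$, and let $G_n\in\Xi_k$ solve (6) for $\zeta^n$. Then a subsequence of $(G_n)$ converges to some $G\in\Xi_k$, and the gradient functions converge locally uniformly on $\mathbb C$.*

*For fixed $v>1$, the same holds when $G_0$ varies with $n$ among laws on a fixed compact interval. The limiting gradient function then corresponds to a weak limit of these laws.*

*Proof.* Pass to a subsequence along which $\zeta^n$ and the true mixing laws converge. All constants below are uniform in $n$.

*Step 1: domination.* Write

$$y_n:=\frac{\phi}{p_{G_n}}=\Big(\sum_je^{L_{j,n}}\Big)^{-1},\qquad L_{j,n}(x)=\log\pi_{j,n}-\frac{\theta_{j,n}^2}2+\theta_{j,n}x.$$

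The function $y_n$ is log-concave. Put $z=\zeta_1^n$. Since $R_{G_n}(z)=0$, the measure $\mu_n(dx)=e^{zx-z^2/2}p_*(x)y_n(x)\,dx$ has mass one. Lemma 2 gives

$$\int e^{\pm4(x-z)}\mu_n(dx)=e^8\big(1+R_{G_n}(z\pm4)\big)\ge e^8.$$

For the plus sign, the region $x\le z+1$ contributes at most $e^4$. The exponential moments of $p_*$ are bounded, so $\sup_{x>z+1}y_n(x)\ge c$. Similarly, $\sup_{x<z-1}y_n(x)\ge c$. By log-concavity, $y_n\ge c$ on $[z-1,z+1]$.

Since $\mu_n$ has mass one, $y_n\le C$ at some point of $[z-\frac12,z+\frac12]$. The tangent to $\log y_n$ at that point lies above $\log c$ at both $z-1$ and $z+1$, so its slope is bounded. Consequently,

$$y_n\ge c\ \text{ on }[z-1,z+1],\qquad y_n(x)\le Ce^{C|x|}\ \text{ on }\mathbb R. \tag{7}$$

*Step 2: the limit.* Along a further subsequence, each affine function $L_{j,n}$ behaves in one of two ways. Either its coefficient vector converges, or the norm of that vector diverges and the normalized function converges to a nonzero affine function $L_j$.

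The terms of the first kind define a measure $G$ with $m$ distinct atoms. Let $I$ be the intersection of the sets $\{L_j<0\}$ over the terms of the second kind. It is an interval with at most $k-m$ finite endpoints. By (7), we have $m\ge1$ and $I\neq\emptyset$. Moreover, $y_n\to1_I\,\phi/p_G$ almost everywhere.

Dominated convergence now gives, locally uniformly on $\mathbb C$,

$$R_{G_n}\longrightarrow R_\infty:=\phi*\big(1_I\,p_*/p_G-1\big).$$

By Lemma 2, the function in parentheses is nonzero and has at most $2m+(k-m)$ sign changes. Hence $R_\infty$ has at most $k+m$ zeros. By Hurwitz's theorem, it has at least $2k$. Therefore $m=k$. All terms are then of the first kind, and $G_n\to G$ in $\Xi_k$. ∎

#### A.1.2 Proof of Theorem 1

**Uniqueness in (6).** Let $G\ne\tilde G$ belong to $\Xi_k$. Then

$$R_G-R_{\tilde G}=\phi*\Big[\frac{p_*}{p_Gp_{\tilde G}}\,(p_{\tilde G}-p_G)\Big]. \tag{8}$$

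Applying Lemma 1 twice, the number of zeros of (8) is at most the number of sign changes of $\tilde G-G$. This is at most $2k-1$. Two solutions of (6) would produce $2k$ zeros, so there is at most one solution.

**The Jacobian.** For $\theta\in\mathcal W$, put

$$e^\theta_{2j-1}(x)=\phi(x-\theta_j),\qquad e^\theta_{2j}(x)=(x-\theta_j)\phi(x-\theta_j).$$

At a solution $G=(\pi,\theta)$ of (6), define the $2k\times2k$ matrix

$$A_{ab}=\int e^\zeta_a\,e^\theta_b\,\frac{p_*}{p_G^2}\,dx.$$

Call a subset of $\{1,\dots,2k\}$ *admissible* if it contains every odd index. Extended total positivity of the Gaussian kernel [10] gives $\det[e^\theta_b(x_l)]_{b\in S,\,l\le|S|}>0$ whenever $S$ is admissible and $x_1<\dots<x_{|S|}$. For admissible sets $S,S'$ of equal size, the Andréief identity then gives

$$\det A[S,S']=\int_{x_1<\dots<x_{|S|}}\det[e^\zeta_a(x_l)]_{a\in S}\ \det[e^\theta_b(x_l)]_{b\in S'}\prod_l\frac{p_*(x_l)}{p_G(x_l)^2}\,dx>0.$$

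In particular, $A$ is invertible. Let $N_{ji}=(A^{-1})_{2j,2i}$. Jacobi's identity expresses each minor of $N$ as $\det A[S,S']/\det A$ with $S,S'$ admissible. The sign factor is $+1$ because all deleted indices are even. Thus every minor of $N$ is positive.

Use the coordinates $h_{2j-1}=d\pi_j$ and $h_{2j}=\pi_j\,d\theta_j$. Differentiating (6) gives

$$(Ah)_{2i-1}=0,\qquad (Ah)_{2i}=R_G''(\zeta_i)\,d\zeta_i.$$

The implicit function theorem therefore applies, and

$$D\Phi(\zeta)=\operatorname{diag}(1/\pi_j)\;N\;\operatorname{diag}\big(R_G''(\zeta_i)\big). \tag{9}$$

By Lemma 2, every minor of this matrix is positive.

The equations (6) are real analytic. Indeed, the bound $|p_G(x)/\phi(x)|\ge ce^{-C|x|}$ persists under small complex perturbations of $(\pi,\theta)$. It holds on compact sets by continuity, and for large $|x|$ because one extreme component dominates. The local solution is thus analytic.

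**Existence in (6).** The set of $\zeta$ for which (6) is solvable is open by the preceding step. It is closed in $\mathcal W$ by Lemma 4, and nonempty by Lemma 3. It therefore equals $\mathcal W$. Since $\mathcal W$ is convex, integrating (9) along segments shows that $\Phi$ preserves order. This proves (a). The bijection in (b) follows from the definition of $\Phi$.

**Translations.** For $s\in\mathbb R$, let $G_0^s(du)\propto e^{su/v}G_0(du)$ be the tilted probability law. Denote the associated density and map by $p_*^s$ and $\Phi_s$. Completing the square gives

$$p_*(x+s)\propto e^{-sx/v}p_*^s(x),\qquad \phi(x+s-\theta_j)\propto e^{-sx/v}\phi\big(x-(\theta_j-\kappa s)\big),$$

with positive factors that do not depend on $x$. Hence $p_*(x+s)/p_G(x+s)=p_*^s(x)/p_{\tilde G}(x)$ for some $\tilde G\in\Xi_k$ with atoms $\theta_j-\kappa s$. The gradient function of $\tilde G$ under $p_*^s$ is then $R_G(\cdot+s)$. Uniqueness in (6) yields

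$$\Phi(\zeta+s\mathbf 1)=\Phi_s(\zeta)+\kappa s\mathbf 1. \tag{10}$$

Fix $\zeta^0$. The vectors $\Phi_s(\zeta^0)$ are bounded uniformly in $s$. For $v>1$, this follows from Lemma 4. For $v=1$, Lemma 2 places their coordinates in the convex hull of the support of $G_0$. Thus, for some $C_0$,

$$\|\Phi(\zeta^0+s\mathbf 1)-\zeta^0-\kappa s\mathbf 1\|_\infty\le C_0\qquad\text{for all }s\in\mathbb R. \tag{11}$$

**Extreme fixed points.** Let $\theta$ be a fixed point, and put $s=\max_j(\theta_j-\zeta^0_j)$. Monotonicity and (11) give $s\le\kappa s+C_0$, that is, $s\le vC_0$. The corresponding lower bound gives

$$\|\theta-\zeta^0\|_\infty\le vC_0. \tag{12}$$

For $s\ge vC_0$, inequality (11) gives $\Phi(\zeta^0+s\mathbf 1)\le\zeta^0+s\mathbf 1$. The iterates from this point decrease and stay above every fixed point. Their limit lies in $\mathcal W$ by Lemma 4, and it is fixed by continuity. It is therefore the greatest fixed point. The lower sequence is treated in the same way. When $v=1$, the convex hull bound supplies the required inequalities for the stated starting points. This proves (c).

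**The lattice property.** For fixed points $\theta,\theta'$, their coordinatewise maximum $\zeta$ lies in $\mathcal W$ and satisfies $\zeta\le\Phi(\zeta)\le\theta^+$. Its iterates increase to a fixed point. By monotonicity, this limit lies below every fixed point that dominates both $\theta$ and $\theta'$. It is therefore their least upper bound. Greatest lower bounds are obtained symmetrically.

**Finiteness.** By (12) and Lemma 4, the fixed points form a compact subset of $\mathcal W$. Suppose that this set has accumulation points, and choose one, $\theta$, with the largest first coordinate. Then $D\Phi(\theta)$ has eigenvalue one.

The Gantmacher–Krein theorem [13, Chapter 5] states that a matrix with all minors positive has simple eigenvalues, and that its eigenvectors have nonzero first coordinates. Hence $k-1$ of the equations $\Phi(\zeta)=\zeta$ define an analytic curve through $\theta$, parametrized by $\zeta_1$. Along this curve, the remaining equation has zeros accumulating at $\theta$, so it holds identically. This produces accumulation points with a larger first coordinate, a contradiction.

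**First coordinates.** Suppose that distinct fixed points $G,\tilde G$ share $q\ge1$ atoms, including their smallest one. Let $S$ be the number of sign changes of $\tilde G-G$ restricted to the unshared atoms, with $S=0$ if there are none.

By Lemma 2, the function (8) has the sign of $\tilde G-G$ at each unshared atom. It vanishes at least doubly at each shared atom. It therefore has at least $S+2q$ zeros. On the other hand, inserting a shared atom adds at most two sign changes, and inserting the smallest adds at most one. So $\tilde G-G$ has at most $S+2q-1$ sign changes. This contradicts the bound following (8). ∎

#### A.1.3 Proof of Theorem 2

Write $G^t=M^t(G^0)$. These measures have mass one for $t\ge1$.

**Step 1: weak convergence.** The usual EM minorization gives

$$F(G^t)-F(G^{t+1})\ge\mathrm{KL}(\pi^{t+1},\pi^t)+\frac12\sum_j\pi_j^{t+1}(\theta_j^{t+1}-\theta_j^t)^2. \tag{13}$$

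Since $F\ge0$, the right side tends to zero. So does the bounded-Lipschitz distance between $G^t$ and $G^{t+1}$. Jensen's inequality gives $\sum_j\pi_j^t(\theta_j^t)^2\le\mathbb EX^2$, so the sequence is tight. In particular, $\phi/p_{G^t}\le Ce^{C|x|}$ uniformly in $t$.

Along any subsequence converging weakly to a measure $G$, the gradient functions and their derivatives therefore converge locally uniformly. Along a further subsequence, each atom of $G$ is a limit of means whose weights stay bounded below. By (5) and (13), $R_G=R_G'=0$ at that atom.

Every weak limit point is thus a fixed point in $\Xi_m$ for some $m\le k$. By Theorem 1, there are finitely many such points. Since the step lengths tend to zero, the whole sequence converges weakly to one of them, say $G$.

**Step 2: a lost component must lie in a tail.** Suppose that $G$ has atoms $a_1<\dots<a_m$ with $m<k$. By Lemma 2, $T_G(a_i)=a_i$ and $T_G'(a_i)=1+R_G''(a_i)>1$. Choose disjoint intervals $U_i=[a_i-\eta,a_i+\eta]$ on which $T_G'>1$. By the same lemma, we may take $\eta$ so small that $G_*$ charges $(a_m+\eta,\infty)$.

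For large $t$, the increasing map $T_{G^t}$ has derivative at least $1+c$ on each $U_i$ and moves both endpoints outward. A mean to the left or right of $U_i$ therefore stays on that side. Two distinct means cannot remain in $U_i$ forever, since their distance would grow geometrically.

Because $m<k$, some mean eventually stays in one component of the complement of $\bigcup_iU_i$. Its weight tends to zero by weak convergence. If that component were bounded, then $R_{G^t}\ge c$ on it for large $t$, and the weight would increase by (5). The component is therefore unbounded.

**Step 3: tail weights cannot vanish.** After a reflection and a translation, the component is $(0,\infty)$. We take $\eta$ small enough that $G_*$ charges both unbounded components, so $G_*(0,\infty)>0$. Choose $B$ with $\operatorname{supp}G_0\subset[-B,B]$.

Let $E$ be the set of indices whose means eventually stay in $(0,\infty)$. Then $W_t:=\max_{j\in E}\pi_j^t\to0$. For large $t$, let $(\pi,\theta)$ be the weight and mean attaining this maximum. At any $x\ge0$, the components outside $E$ contribute at most $\phi(x)$ to the density. Hence

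$$\frac1\pi\sum_{j\in E}\pi_j^{t+1}\ge\frac12\int_0^\infty\min\Big\{\frac{p_*(x)}\pi,\ \frac{p_*(x)}{\phi(x)}\phi(x-\theta)\Big\}dx. \tag{14}$$

The pair $(\pi,\theta)$ is the output of an EM step. For $\lambda\ge0$, Jensen's inequality therefore gives

$$\pi e^{\lambda\theta}\le\mathbb Ee^{\lambda X}\le e^{\lambda B+v\lambda^2/2}.$$

It follows that $\pi\le e^{-(\theta-B)^2/(2v)}$ when $\theta>B$.

For large $\theta$, consider $x\in[\theta-2B-2,\theta-2B-1]$. On this interval $p_*(x)\ge ce^{-(\theta-B-1)^2/(2v)}$, so the first term in the minimum tends uniformly to infinity with $\theta$. The second term does too: we have $\phi(x-\theta)\ge\phi(2B+2)$, and

$$\frac{p_*(x)}{\phi(x)}=\int e^{ux-u^2/2}G_*(du)\to\infty\qquad\text{as }x\to\infty.$$

There is thus a constant $K$, independent of $t$, such that (14) is at least $k$ whenever $\theta>K$. In that case $W_{t+1}\ge W_t$. If instead $\theta\le K$, the same inequality follows from (5), because $R_{G^t}>0$ on $[0,K]$ for large $t$. This contradicts $W_t\to0$. Hence $m=k$, and $G^t\to G$ in $\Xi_k$.

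**Step 4: the equivalences.** Statements 2 and 3 are equivalent by Theorem 1. Statement 2 implies statement 1 by Lemma 3 and the convergence just proved.

Assume statement 1. Then each of the finitely many fixed points is a global minimizer of $F$. Around one of them, choose a closed ball $\mathcal B\subset\Xi_k$ containing no other. Choose a smaller concentric open ball $\mathcal B'$ with $M(\mathcal B')\subset\mathcal B$. The neighborhood

$$\Big\{G\in\mathcal B':F(G)<\min_{\mathcal B\setminus\mathcal B'}F\Big\}$$

is invariant under $M$, so every orbit in it converges to the chosen point. Each basin of attraction is therefore open. These basins partition the connected set $\Xi_k$, so there is only one. ∎

#### A.1.4 Proof of Theorem 3

**Contraction and uniqueness.** Here $G_0=\delta_\mu$, which is unchanged by tilting. Identity (10) becomes

$$\Phi(\zeta+s\mathbf 1)=\Phi(\zeta)+\kappa s\mathbf 1.$$

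Thus $D\Phi$ has positive entries, and all its row sums equal $\kappa$. Its $\ell_\infty$ operator norm is therefore $\kappa$. Integrating along segments proves (a). The map $\Phi$ then has at most one fixed point, and Lemma 3 identifies the corresponding measure as the unique projection.

**The Hessian.** At any fixed point, consider the direction $d\pi_j=\pi_ja_j$, $d\theta_j=b_j$. Put $\ell_j(x)=a_j+b_j(x-\theta_j)$. Differentiating (2) twice gives the quadratic form

$$H(a,b)=\mathbb E\Big(\sum_jw_j\ell_j\Big)^2-\sum_j\pi_jR_G''(\theta_j)b_j^2. \tag{15}$$

Differentiating (4) twice gives

$$\pi_jR_G''(\theta_j)=\mathbb E\big[w_j(X)\big((X-\theta_j)^2-1\big)\big]. \tag{16}$$

Combining these identities with the fixed-point equations, we obtain

$$H(a,b)=\sum_j\pi_j(a_j^2+b_j^2)-\mathbb E\sum_{i<j}w_iw_j(\ell_i-\ell_j)^2. \tag{17}$$

In the coordinates $h$ of Section A.1.2, the form (15) has matrix $A-\Lambda$. Here $A$ is positive definite and represents $\mathcal I$. The matrix $\Lambda$ is diagonal, with entry $R_G''(\theta_j)/\pi_j$ at position $2j$ and zeros at the odd positions.

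The nonzero eigenvalues of $A^{-1}\Lambda$ are those of $N\operatorname{diag}(R_G''(\theta_j)/\pi_j)$. By (9), this matrix is similar to $D\Phi(\theta)$, whose spectral radius is $\kappa$. Hence $0\preceq\Lambda\preceq\kappa A$, which proves (c).

**Geometric convergence.** By (5), $M(G)=G-P(G)\nabla F(G)$. Here $P$ is diagonal, with entries $\pi_j$ in the weight coordinates and $1/\pi_j^{\rm new}$ in the mean coordinates. At a fixed point, $DM=\mathrm{Id}-P\nabla^2F$.

Identity (17) gives $\nabla^2F\preceq P^{-1}$. Whenever the Hessian is positive definite, $DM$ is therefore self-adjoint for the inner product defined by $P^{-1}$, with spectrum in $[0,1)$. So $M$ is a contraction in the associated norm on a ball around $\bar G$. By Theorem 2, every orbit enters this ball. This proves (b).

**Nearby truths.** Suppose that (d) fails. After translation, there are counterexamples with mixing laws $G_{0,n}$ supported in $[-1/n,1/n]$. By Lemma 4, the constant in (11) can be chosen uniformly over laws on $[-1,1]$. The means of all their fixed points are then bounded by (12).

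Apply Lemma 4 again, with $\zeta^n$ equal to these means. Every sequence of fixed points has a subsequence converging to a fixed point for $\mathcal N(0,v)$, which must be $\bar G$. The Hessians of the objectives converge uniformly near $\bar G$, by dominated convergence. For large $n$, all fixed points thus lie in one ball on which the objective is strongly convex. There is only one such point, and its Hessian is positive definite. The preceding argument gives (b), a contradiction. ∎

#### A.1.5 Proof of Corollary 2

Translate and rotate so that $\mu=0$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Consider a fixed point with any number of atoms, and fix a coordinate $i$. Put

$$m(x)=\sum_jw_j(x)\theta_{j,i},\qquad S=\sum_j\pi_j\theta_{j,i}^2.$$

Then $\partial_im=\sum_jw_j\theta_{j,i}^2-m^2\ge0$. The fixed-point equations and Gaussian integration by parts give

$$S=\mathbb E[X_im(X)]=\lambda_i\big(S-\mathbb E[m(X)^2]\big).$$

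If $\lambda_i\le1$, this forces $m\equiv0$, and hence $S=0$. All means therefore lie in the span of the axes with $\lambda_i>1$. This settles the case $r=0$.

For measures supported on one axis, the fixed-point equations reduce to the univariate ones. By Theorem 3, each axis with $\lambda_i>1$ carries exactly one fixed point with $k$ atoms. This gives the remaining counts. Finally, a projection exists by the compactness argument of Lemma 3, and it is a fixed point. When $r=1$, it lies on the distinguished axis and equals the univariate projection. ∎

### A.2 Proofs for the bias and the examples

#### A.2.1 Proof of Proposition 1

Lemma 2 gives the statement about intervals and the positivity of $R_G''(\theta_j)$. Summing the identities $\mathbb E[Xw_j]=\pi_j\theta_j$ shows that the means agree. Summing (16) gives

$$\sum_j\pi_jR_G''(\theta_j)=\mathbb EX^2-1-\sum_j\pi_j\theta_j^2.$$

Since $\mathbb EX^2-1$ is the second moment of $G_*$, the variance formula follows. ∎

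#### A.2.2 Proof of Proposition 2

The existence argument of Lemma 3 and identity (17) also apply to Laplace data, which have finite variance. A symmetric projection would have the form $\frac12(\delta_{-\theta}+\delta_\theta)$. The value $\theta=0$ is not a minimizer, because the second derivative in $\theta$ there is $1-\mathbb EX^2<0$.

For $\theta>0$, stationarity requires $\theta=\mathbb E[X\tanh(\theta X)]$. The ratio $\mathbb E[X\tanh(\theta X)]/\theta$ decreases in $\theta$. For fixed $\theta$, it diverges as $\theta^*\to\infty$ or $\lambda\to0$. The stationary value of $\theta$ therefore tends to infinity in both cases.

Taking $a=(-1,1)$ and $b=(-\theta,-\theta)$ in (17) gives

$$H(a,b)=(1+\theta^2)(1-D),\qquad D:=(1+\theta^2)\,\mathbb E\operatorname{sech}^2(\theta X).$$

It suffices to show that $D>1$.

In case (a), the central component alone gives $D\ge\omega\theta\int\phi(y/\theta)\operatorname{sech}^2y\,dy\to\infty$.

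In case (b), the bound $1-\tanh y\le2e^{-2y}$ gives $0\le\lambda^{-1}-\theta\le\lambda/(2\theta^2)$. Hence $\lambda\theta=1-O(\lambda^4)$. Using $e^{-z}\ge1-z$ and $\int_0^\infty y\operatorname{sech}^2y\,dy=\log2$, we find

$$D=(1+\theta^{-2})\,\lambda\theta\int_0^\infty e^{-\lambda y/\theta}\operatorname{sech}^2y\,dy\ \ge\ 1+(1-\log2)\lambda^2-O(\lambda^4).$$

This exceeds one for small $\lambda$. In both cases, reflecting a projection produces a second one. ∎

### A.3 Proof for sample-based EM

We prove Corollary 1. Work in the norm of Section A.1.4, in which $M$ is a $\gamma$-contraction on a ball $\mathcal B$ around $\bar G$. Choose $t_0$ such that $M^{t_0}(G^0)$ lies in the concentric ball of half the radius. Let $\mathcal K\subset\Xi_k$ be a compact convex set whose interior contains $\mathcal B$ and the population iterates up to time $t_0$.

On $\mathcal K$, the functions $w_j(x)$ and $xw_j(x)$ are bounded by $1+|x|$. They are Lipschitz in the parameter, with constant $C(1+x^2)$. Their increments are therefore sub-exponential, with scale proportional to the parameter distance. The expectations $\mathbb E[w_j]$ are bounded below on $\mathcal K$. Bernstein's inequality and chaining over this finite-dimensional set [17, Section 2.2] give

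$$\sup_{G\in\mathcal K}\|M_n(G)-M(G)\|\le\epsilon_n:=C\sqrt{\log(1/\delta)/n}$$

with probability at least $1-\delta$, provided $n\ge c_1\log(1/\delta)$.

Take $c_1$ large, so that $\epsilon_n$ is small. Since $M$ is Lipschitz on $\mathcal K$, induction shows that the sample iterates stay in $\mathcal K$ and within $C\epsilon_n$ of the population iterates up to time $t_0$. In particular, they enter $\mathcal B$. From then on they remain in $\mathcal B$ and satisfy

$$\|M_n^{t+1}(G^0)-\bar G\|\le\gamma\|M_n^t(G^0)-\bar G\|+\epsilon_n.$$

Iterating this inequality, and enlarging $C$ to cover the times $t\le t_0$, proves the corollary. ∎
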